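# SECONDARY GRADIENT DESCENT WITHOUT ORTHOGONALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete gradient descent on $L_1=\sum_i|f_i|$ near a manifold $M$ of global minima. We allow $M$ to be curved, and the hypersurfaces $f_i=0$ to meet at any angles and to outnumber its codimension. Away from an explicit resonant set, the slow velocity along $M$ is a convex combination of finitely many explicit gradients, and this description is sharp. For an open class of losses in every codimension, the iterates follow the gradient flow of the squared Lipschitz modulus of $L_1$, with error of the order of the step size. In general no function is being minimized, even when the hypersurfaces are perpendicular. This extends and corrects a theorem of Cooper, and answers for $L_1$ the question left open with it.

## 1. Introduction

In [C18], Cooper described a second phase of gradient descent with step size $\tau$ on $L_1=\sum_{i=1}^d|f_i|$. The iterates bounce across the zero set $M$ and creep along it. Theorem 1 of [C18], obtained by a leading order calculation, says that this motion is gradient descent on $K=\operatorname{tr}\mathcal H(L_2)|_M$, where $L_2=\sum f_i^2$ and $\mathcal H$ is the Hessian. It assumes that the hypersurfaces $f_i=0$ are pairwise perpendicular, that $M$ has codimension $d$, and that $M$ has local orthonormal coordinates. Cooper expected that without these assumptions some other function $J$ is minimized, and left open the problem of computing it.

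The companion theorem of [C18], on $L_2$ with label noise, has since been freed of these assumptions [BGVV20, DML21, LWA22]. For oscillation driven by the step size, Arora, Li and Panigrahi [ALP22] showed that slightly perturbed gradient descent on $\sqrt{L_2}$ decreases the top Hessian eigenvalue along $M$. Related results for smooth losses appear in [CAH26, MV26]. For nonsmooth losses there are criteria for instability [JL22] and implicit regularization [J26], which require a suitable Lyapunov-type function to be supplied. To our knowledge, the slow motion for $L_1$ in higher codimension has not been identified.

Here we remove all three assumptions. Let $G$ be the Gram matrix of the gradients $\nabla f_i$. On the time scale $\tau^{-2}$, and away from resonances, we prove that the limiting motion satisfies

$$\dot q\in-\tfrac14\operatorname{conv}\Big\{\nabla_M(\sigma^TG\sigma)\ :\ \sigma\in\{\pm1\}^d,\ \ \sigma_i(G\sigma)_i\ge0\text{ for all }i\Big\}.\tag{1.1}$$

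No perturbation of the algorithm is needed. If the gradients are independent, we also treat resonant points, where Lie brackets of the gradients enter (Theorem 1).

We then compute $J$ in three situations, with error $O(\tau)$. On an open class of losses it is the squared Lipschitz modulus of $L_1$, and $K$ may increase. We also give a condition under which $K$ is correct, and bound the error when the condition fails (Theorem 2).

Finally, we show that $J$ does not exist in general. Every gradient in (1.1) occurs, and so do mixtures that are not gradients (Theorem 3). The bracket term also occurs: under the assumptions of [C18] as stated, the iterates can travel along $M$ forever while $K$ is constant (Theorem 4).

**1.1. Acknowledgements.** Several ideas come from earlier work. Pairing consecutive steps is from [C18], and following a projection of the iterates to $M$ is the method of [LWA22, ALP22]. The energy in Section 4 is modeled on those used to prove that symmetric threshold networks have period at most two [GO81, GO88]. Averaging subgradients by occupation times appears in [BPR20], and erratic sliding of Euler's method along intersecting discontinuities in [JKS16]. Drifts that are not gradients were found for anisotropic noise in [DML21, LWA22].

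## 2. General facts

A *pattern* is a vector in $\{\pm1\}^d$. A *path* is a finite sequence in $\mathbb Z^d$ whose steps are patterns. It is *reduced* if no step is the negative of the one before. Repeatedly deleting back-and-forth pairs turns any path into a reduced path with the same endpoints, made of steps of the original.

**Lemma 1.** *Let $G$ be a $d\times d$ matrix, let $Y(k)=Y(0)-Gk$, and let $\epsilon>0$. Suppose that $|(Gk)_i|>2\epsilon$ for all $i$ whenever $k\neq0$ is a sum of at most $d$ patterns $\rho$ with $\min_j\rho_j(G\rho)_j\ge-2\epsilon$. If every step $k\to k+\rho$ of a reduced path satisfies*

$$\rho_iY_i(k)\ge-\epsilon,\qquad \rho_iY_i(k+\rho)\le\epsilon\qquad\text{for all }i,\tag{2.1}$$

*then the path has at most $d+1$ steps.*

**Proof.** Subtracting the inequalities (2.1) gives $\rho_i(G\rho)_i\ge-2\epsilon$ for every step. Say that a vertex $k$ has *mark* $i$ if $|Y_i(k)|\le\epsilon$. By hypothesis, two distinct vertices at most $d$ steps apart cannot share a mark. By (2.1), if a step entering $k$ and a step leaving $k$ agree in entry $i$, then $k$ has mark $i$. So every interior vertex of the path has a mark.

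Suppose there are at least $d+2$ steps. Two of the first $d+1$ interior vertices share a mark, and therefore coincide. Take a shortest closed subpath. It has at most $d$ steps, and its vertices, read cyclically, are distinct.

Its first two steps agree in some entry $i$. The $i$th entries of all its steps sum to zero, so among cyclically consecutive entries the pairs $(1,1)$ and $(-1,-1)$ are equally numerous. Hence two distinct vertices of this subpath have mark $i$, a contradiction. $\square$

We will also use the summation by parts bound

$$\Big|\sum_t(\alpha_{t+1}-\alpha_t)\beta_t\Big|\le\max|\alpha_t|\,\Big(2\max|\beta_t|+\sum_t|\beta_{t+1}-\beta_t|\Big).\tag{2.2}$$

## 3. Notation and assumptions

Let $f=(f_1,\dots,f_d):\mathbb R^n\to\mathbb R^d$ be smooth. For $k\in\mathbb R^d$ and a pattern $\sigma$, put

$$g_i=\nabla f_i,\qquad G_{ij}=\langle g_i,g_j\rangle,\qquad V_k=\sum_ik_ig_i,\qquad K_\sigma=|V_\sigma|^2=\sigma^TG\sigma .$$

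Gradient descent on $L_1$ is the iteration

$$w_{t+1}=w_t-\tau V_{\sigma_t}(w_t),\qquad\sigma_{t,i}=\operatorname{sgn}f_i(w_t).$$

When $f_i(w_t)=0$, either sign $\pm1$ may be used.

**Assumption 1.** $M$ is a smooth embedded submanifold on which $f$ vanishes. At each point of $M$, the vectors $g_i$ are nonzero and span the normal space.

We call $f$ *transverse* if the $g_i$ are also linearly independent on $M$. Write $\pi$ for the nearest point projection to $M$, $P$ for the orthogonal projection to its tangent space, and $\nabla_M=P\nabla$. On $M$ we have $K=2\operatorname{tr}G$.

The *defect* of a pattern at $q\in M$ is

$$\Delta(q,\sigma)=\max\big(0,\,-\min_i\sigma_i(G(q)\sigma)_i\big).$$

The pattern is *admissible* at $q$ if its defect is zero. The point $q$ is *resonant* if $(G(q)k)_i=0$ for some $i$ and some nonzero sum $k$ of at most $d$ admissible patterns, with repetition allowed.

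The resonant set is closed. Each of the finitely many expressions $(Gk)_i$ is a nonzero polynomial in $g_1,\dots,g_d$, so a generic configuration of gradients is nonresonant. For $d=2$, resonance means that $G_{12}=0$ or $|G_{12}|=\min(G_{11},G_{22})$. In particular, the perpendicular case is resonant.

Fix a compact set $Q\subset M$ and numbers $R,T>0$. A *run* is an orbit $w_0,\dots,w_N$ such that $N\le T/\tau^2$, all the points $q_t=\pi(w_t)$ lie in $Q$, and $|w_0-q_0|\le R\tau$. We use the rescaled variables

$$x_t=(w_t-q_t)/\tau,\qquad y_t=f(w_t)/\tau .$$

Throughout, $\tau$ is sufficiently small. Constants may depend on $f,Q,R,T$, but not on $\tau$ or the run.

## 4. Preliminary calculations

Choose $r>0$ so that $\pi$ is smooth, with bounded derivatives, within distance $2r$ of $Q$, and constant on the normal discs of that radius. Let $w=q+\nu$ with $q\in Q$, $\nu$ normal and $|\nu|\le r$. Let $w'=q'+\nu'$ be the next iterate, $\sigma$ the pattern used, and $A_\sigma=P\,DV_\sigma$.

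The point $\bar w=w-\tau V_\sigma(q)$ projects to $q$, and

$$w'-\bar w=-\tau DV_\sigma(q)\nu+O(\tau|\nu|^2).$$

Between $\bar w$ and $w'$ we have $D\pi=P(q)+O(|\nu|+\tau)$. Therefore

$$q'=q-\tau A_\sigma(q)\nu+O\big(\tau|\nu|(|\nu|+\tau)\big),\qquad\nu'=\nu-\tau V_\sigma(q)+O(\tau|\nu|).\tag{4.1}$$

By Assumption 1 there is $\lambda>0$ with

$$\langle\nu,V_\sigma(q)\rangle=L_1(w)+O(|\nu|^2)\ge\lambda|\nu|-O(|\nu|^2).$$

After shrinking $r$, we get $|\nu'|^2\le|\nu|^2-\lambda\tau|\nu|+C\tau^2$. So $|\nu|$ decreases by at least $\lambda\tau/4$ whenever it exceeds a fixed multiple of $\tau$, and it never increases by more than $O(\tau)$.

Enlarging $R$, we may assume that the tube $|\nu|\le R\tau$ is preserved while $q_t\in Q$. An orbit over $Q$ starting at any distance $|\nu_0|\le r$ enters this tube in $O(1/\tau)$ steps, during which $q_t$ moves by $O(|\nu_0|^2)$. This is why it suffices to study runs.

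Along a run $x_t$ and $y_t$ are bounded, and (4.1) gives

$$x_{t+1}=x_t-V_{\sigma_t}(q_t)+O(\tau),\qquad q_{t+1}=q_t-\tau^2A_{\sigma_t}(q_t)x_t+O(\tau^3),\tag{4.2}$$

$$y_{t,i}=\langle g_i(q_t),x_t\rangle+O(\tau),\qquad y_{t+1}=y_t-G(q_t)\sigma_t+O(\tau).\tag{4.3}$$

Let $m_t=x_t-\frac12V_{\sigma_t}(q_t)$ be the midpoint of the step. Since $DV_\sigma$ is symmetric, $A_\sigma V_\sigma=\frac12\nabla_MK_\sigma$. Summing (4.2), we obtain

$$q_N=q_0-\frac{\tau^2}4\sum_{t<N}\nabla_MK_{\sigma_t}(q_t)-\tau^2\sum_{t<N}A_{\sigma_t}(q_t)m_t+O(\tau).\tag{4.4}$$

The last sum could be as large as the first, and the main task is to control it. The signs need not alternate, and we measure their failure to do so by

$$D_t=\sum_i(\sigma_{t,i}+\sigma_{t+1,i})\,y_{t+1,i}.$$

Each summand is $0$ or $2|y_{t+1,i}|$, so

$$\sigma_{t,i}y_{t,i}\ge0,\qquad\sigma_{t,i}y_{t+1,i}\le D_t.\tag{4.5}$$

The inner product of consecutive displacements serves as an energy. By (4.2) and (4.3),

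$$\langle x_t,x_{t+1}\rangle-\langle x_{t+1},x_{t+2}\rangle=\langle x_{t+1},V_{\sigma_t+\sigma_{t+1}}(q_{t+1})\rangle+O(\tau)=D_t+O(\tau).$$

The left side telescopes. Also $\Delta(q_t,\sigma_t)\le D_t+O(\tau)$, by (4.3) and (4.5). Hence

$$\sum_{t<N}D_t=O(1/\tau),\qquad\sum_{t<N}\Delta(q_t,\sigma_t)=O(1/\tau).\tag{4.6}$$

## 5. L1 in general

Suppose first that $Q$ contains no resonant point. By compactness there is an $\epsilon>0$ for which every $G(q)$, $q\in Q$, satisfies the hypothesis of Lemma 1.

Call step $t$ *bad* if $D_t>\epsilon/2$. By (4.6) there are $O(1/\tau)$ bad steps. Divide the other steps into $O(1/\tau)$ blocks of consecutive steps, each of length at most $c/\tau$. The constant $c\le1$ is chosen below.

Consider one block $t_0\le t<t_1$, and put

$$q=q_{t_0},\qquad k_t=\sum_{j=t_0}^{t-1}\sigma_j,\qquad X(k)=x_{t_0}-V_k(q),\qquad Y(k)=Df(q)X(k).$$

Then $Y(k)=Y(0)-G(q)k$. On the block $q_t=q+O(\tau)$, so the error $E_t=x_t-X(k_t)$ satisfies $E_{t_0}=0$ and $E_{t+1}-E_t=O(\tau)$. Hence $|y_t-Y(k_t)|\le C(c+\tau)$ for $t_0\le t\le t_1$, with $C$ independent of $c$. Choose $c$ so that this is at most $\epsilon/2$.

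By (4.5), every step of the path $(k_t)$ now satisfies (2.1). Lemma 1 shows that each initial segment of this path reduces to at most $d+1$ steps. In particular $|k_t|_\infty\le d+1$.

Since the block has $O(1/\tau)$ steps,

$$\sum_{t=t_0}^{t_1-1}A_{\sigma_t}(q_t)m_t=\sum_tA_{\sigma_t}(q)X\Big(\frac{k_t+k_{t+1}}2\Big)+\sum_tA_{\sigma_t}(q)E_t+O(1).$$

In the first sum on the right, a step and its reverse cancel exactly. That sum therefore equals the sum over the reduced path, which is $O(1)$. The second sum is $O(1)$ by (2.2), because $A_\sigma$ is linear in $\sigma$, $\sigma_t=k_{t+1}-k_t$, and $k_t$ is bounded.

Each block and each bad step contributes $O(1)$. So the last sum in (4.4) is $O(1/\tau)$, and

$$q_N=q_0-\frac{\tau^2}4\sum_{t<N}\nabla_MK_{\sigma_t}(q_t)+O(\tau).\tag{5.1}$$

Next allow resonant points, but suppose that $f$ is transverse. Write $x_t=\sum_js_{t,j}g_j(q_t)$. Then $s_t$ is bounded and $s_{t+1}=s_t-\sigma_t+O(\tau)$. The midpoint $m_t$ has coordinates $\mu_t=s_t-\sigma_t/2$. With $\omega_{t,ij}=\frac12(\sigma_{t,i}s_{t,j}-\sigma_{t,j}s_{t,i})$, we have

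$$\sigma_{t,i}\mu_{t,j}=\omega_{t,ij}+\tfrac12(s_{t,i}s_{t,j}-s_{t+1,i}s_{t+1,j})+O(\tau).$$

By (2.2), every smooth $\phi$ on $M$ satisfies

$$\sum_{t<N}\sigma_{t,i}\mu_{t,j}\,\phi(q_t)=\sum_{t<N}\omega_{t,ij}\,\phi(q_t)+O(1/\tau).\tag{5.2}$$

Put $B_{ij}=P\,\mathcal H(f_i)g_j$. Then $A_{\sigma_t}m_t=\sum_{i,j}\sigma_{t,i}\mu_{t,j}B_{ij}$, and the Lie bracket of two gradients has tangential part $P[g_i,g_j]=B_{ji}-B_{ij}$. Taking $\phi=B_{ij}$ turns (4.4) into

$$q_N=q_0+\tau^2\sum_{t<N}\Big(-\tfrac14\nabla_MK_{\sigma_t}+\sum_{i<j}\omega_{t,ij}P[g_i,g_j]\Big)(q_t)+O(\tau).\tag{5.3}$$

Taking $\phi=G_{ij}$ instead, summing over $j$, and using (4.3), we find

$$\sum_{t<N}\sum_jG_{ij}(q_t)\omega_{t,ij}=\tfrac12\sum_{t<N}\sigma_{t,i}(y_{t,i}+y_{t+1,i})+O(1/\tau)=O(1/\tau).\tag{5.4}$$

For the last equality, shift the index in the terms $\sigma_{t,i}y_{t,i}$. Up to $O(1)$ this leaves the $i$th summands of the $D_t$, which (4.6) controls.

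Now take any sequence of runs with $\tau\to0$ and $N=\lfloor T/\tau^2\rfloor$. By (4.2) and the Arzelà–Ascoli theorem, along a subsequence the curves $\theta\mapsto w_{\lfloor\theta/\tau^2\rfloor}$ converge uniformly to a Lipschitz curve $\gamma:[0,T]\to Q$. We call any such $\gamma$ a *limit curve*.

Along a further subsequence, the indicators of $\sigma_{\lfloor\theta/\tau^2\rfloor}=\sigma$ converge weak-$*$ in $L^\infty$ to weights $p_\sigma(\theta)\ge0$ with sum $1$. In the transverse case the $\omega_{t,ij}$ converge in the same sense. By (4.6), $\int_0^T\sum_\sigma p_\sigma\Delta(\gamma,\sigma)\,d\theta=0$, so only admissible patterns carry weight.

Equations (5.3) and (5.4) pass to the limit on every time interval. Equation (5.1) passes to the limit on every closed interval where $\gamma$ is nonresonant, by applying it in a compact nonresonant neighborhood of that arc. Differentiating the resulting integral identities completes the proof of our main theorem.

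**Theorem 1.** *Let $f$ satisfy Assumption 1.*

*(a) Every run satisfies $\tau^2\sum_{t<N}\Delta(q_t,\sigma_t)=O(\tau)$. If $Q$ contains no resonant point, every run satisfies (5.1).*

*(b) For every limit curve $\gamma$ there are measurable probability weights $p_\sigma(\theta)$, supported on the patterns admissible at $\gamma(\theta)$, such that*

$$\dot\gamma=-\tfrac14\sum_\sigma p_\sigma\nabla_MK_\sigma(\gamma)$$

*at almost every time at which $\gamma$ is nonresonant.*

*(c) If $f$ is transverse, then at almost every time, resonant or not,*

$$\dot\gamma=-\tfrac14\sum_\sigma p_\sigma\nabla_MK_\sigma(\gamma)+\sum_{i<j}\omega_{ij}P[g_i,g_j](\gamma).$$

*Here $\omega(\theta)$ is bounded and antisymmetric, and $\sum_jG_{ij}(\gamma)\omega_{ij}=0$ for every $i$.*

## 6. L1 with a potential

Let $Z$ be a smooth vector field on $M$ near $Q$, and let $\gamma:[0,T]\to Q$ be an integral curve with $\gamma(0)=q_0$. Gronwall's inequality gives the implication

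$$q_t=q_0+\tau^2\sum_{j<t}Z(q_j)+O(\delta)\ \text{ for all }t\le N\quad\Longrightarrow\quad w_t=\gamma(\tau^2t)+O(\delta+\tau).\tag{6.1}$$

If $\gamma$ lies in the interior of $Q$ and $\delta+\tau$ is small, this estimate itself keeps $q_t$ in $Q$ for $t\le T/\tau^2$. We apply it in three situations.

First, let $\Lambda=\max_\sigma K_\sigma$. Since $L_1=\max_\sigma\sum_i\sigma_if_i$, the number $\Lambda(q)$ is the square of the Lipschitz modulus of $L_1$ at $q\in M$. Flipping entry $i$ of $\sigma$ changes $K_\sigma$ by $4(G_{ii}-\sigma_i(G\sigma)_i)$. So a maximizing pattern has $\sigma_i(G\sigma)_i\ge G_{ii}>0$ and is admissible.

Let $M^\circ$ be the set where only one pair $\pm\sigma$ is admissible. Inadmissibility is an open condition. Hence $M^\circ$ is open, the pair is locally constant on it, and $\Lambda=K_\sigma$ is smooth there. Its points are nonresonant, since every sum of admissible patterns is a multiple of $\sigma$.

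On a compact $Q\subset M^\circ$, the defects of the inadmissible patterns are bounded away from zero. By (4.6) these patterns are used only $O(1/\tau)$ times. So (5.1) gives (6.1) with $Z=-\frac14\nabla_M\Lambda$ and $\delta=\tau$.

Second, note that

$$\tfrac14\nabla_MK_\sigma=\tfrac18\nabla_MK+\tfrac12\sum_{i<j}\sigma_i\sigma_j\nabla_MG_{ij},\qquad\nabla_MG_{ij}=B_{ij}+B_{ji}.\tag{6.2}$$

If $Q$ is nonresonant and the off-diagonal entries of $G$ are constant on $M$, then (5.1) gives (6.1) with $Z=-\frac18\nabla_MK$ and $\delta=\tau$.

Third, let $f$ be transverse and put

$$\eta=\max_{q\in Q}\max_{i\ne j}|B_{ij}(q)|.$$

Then (5.3) and (6.2) give (6.1) with $Z=-\frac18\nabla_MK$ and $\delta=\tau+\eta$. Lemma 1 is not used here. The constant depends on $f$ only through $r$ and bounds for $G^{-1}$ and the derivatives of $f$ and $\pi$, so it does not deteriorate as $\eta\to0$.

Finally, suppose that $\delta=\tau$, and that $\gamma$ stays in the interior of $Q$ for all time and converges to an interior nondegenerate local minimum of the potential. Near that point, the flow for a time close to $1$ contracts distances by a factor $\beta<1$. Once $\gamma$ is near it, restart (6.1) every $\lfloor\tau^{-2}\rfloor$ steps. Each error is at most $\beta$ times the previous one plus $C\tau$, so the errors remain $O(\tau)$. We collect these conclusions.

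**Theorem 2.** *Let $\gamma:[0,T]\to Q$ solve $\dot\gamma=-\nabla_MJ(\gamma)$. Every run with $q_0=\gamma(0)$ satisfies $|w_t-\gamma(\tau^2t)|\le C\tau$ in each of the following cases:*

*(a) $Q\subset M^\circ$ and $J=\Lambda/4$;*

*(b) $Q$ is nonresonant, $G_{ij}$ is constant on $M$ for $i\ne j$, and $J=K/8$;*

*(c) $f$ is transverse, $\eta=0$, and $J=K/8$.*

*If $\gamma$ continues in the interior of $Q$ and converges to an interior nondegenerate local minimum of $J$, the bound holds for all $t\ge0$. For an arbitrary transverse $f$ and $J=K/8$, the error on $[0,T]$ is at most $C(\tau+\eta)$.*

Case (a) is an open condition on $f$. For $d=2$ it reads $|G_{12}|>\min(G_{11},G_{22})$. For any $d$ it holds when $G$ is near $vv^T$ with $v=(1,2,\dots,2^{d-1})$, so it occurs in every codimension. As an example, take

$$f_1=u_1,\qquad f_2=(2+z)u_1+\sqrt{9-z-(2+z)^2}\,u_2$$

near the origin of $\mathbb R^3$. Here $\Lambda=14+z$ and $K=20-2z$, so secondary gradient descent increases $K$.

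To interpret (c), note that $\langle B_{ij},v\rangle=\langle D_vg_i,g_j\rangle$ for tangent $v$. For perpendicular hypersurfaces, $\eta=0$ says that the normals do not turn into one another along $M$. Under this condition Cooper's conclusion holds, with no assumption on the curvature of $M$. The effective step size for a pair of steps is $\tau^2/4$. The calculation in [C18] gives $\tau^2/2$ because the amplitude of the oscillation is substituted before differentiating in $q$.

## 7. L1 without a potential

We now change $f$ near a nonresonant point $q^*$, keeping $M$ and the gradients along $M$ fixed. This leaves the right side of (1.1) unchanged. An *open family of starts* will mean the points $w_0=q_0+\tau x_0$, where $(q_0,x_0)$ ranges over a nonempty open subset of the normal bundle that does not depend on $\tau$.

If $\sigma_{t+1}=-\sigma_t$, Taylor's formula gives $w_{t+2}=w_t-\frac{\tau^2}2\nabla K_{\sigma_t}(q_t)+O(\tau^3)$. Consequently

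$$q_{t+2}=q_t-\tfrac{\tau^2}2\nabla_MK_{\sigma_t}(q_t)+O(\tau^3),\qquad y_{t+2,k}=y_{t,k}-\tfrac\tau2\langle g_k,\nabla K_{\sigma_t}\rangle(q_t)+O(\tau^2).\tag{7.1}$$

First replace $f_i$ by $\tilde f_i(q+\nu)=\langle g_i(q),\nu\rangle$. The Hessians of the $\tilde f_i$ vanish on pairs of normal vectors, so now $\langle g_k,\nabla K_\sigma\rangle=0$ on $M$.

Let $\sigma$ be admissible at $q^*$. Nonresonance gives $\sigma_i(G\sigma)_i>0$ for all $i$. Whenever $(q_t,y_t)$ is close to $(q^*,G(q^*)\sigma/2)$, (4.3) shows that $\sigma_t=\sigma$ and $\sigma_{t+1}=-\sigma$. By (7.1), both $q_t$ and $y_t$ then move by $O(\tau^2)$ in two steps. For $(q_0,x_0)$ near $(q^*,V_\sigma(q^*)/2)$, this situation persists for $T_0/\tau^2$ steps, for some $T_0>0$. So (6.1) holds with $Z=-\frac14\nabla_MK_\sigma$ and $\delta=\tau$.

Next let $f$ be transverse, and let $\sigma,\sigma'$ be admissible at $q^*$ and differ in exactly one entry, with $d\ge2$. After relabeling, $\sigma_1=1$ and $\sigma'_1=-1$. Let $p:M\to(0,1)$ be smooth and put $h=2p-1$. Given smooth functions $\Gamma_{k,ij}=\Gamma_{k,ji}$ on $M$, replace $f$ by

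$$\tilde f_i\Big(q+\sum_js_jg_j(q)\Big)=(G(q)s)_i+\tfrac14\sum_{j,k}(\Gamma_{k,ij}+\Gamma_{j,ik}-\Gamma_{i,jk})(q)\,s_js_k .$$

The gradients along $M$ are unchanged, and on $M$ the new Gram matrix satisfies

$$\langle g_k,\nabla G_{ij}\rangle=\mathcal H(\tilde f_i)(g_j,g_k)+\mathcal H(\tilde f_j)(g_i,g_k)=\Gamma_{k,ij}.$$

Take $\Gamma_{1,11}=-2h$, $\Gamma_{1,12}=\Gamma_{1,21}=\sigma_2$, and all other entries zero. Choose $\kappa>0$ such that $\rho_i(G\rho)_i\ge5\kappa$ near $q^*$, for all $i$ and $\rho\in\{\sigma,\sigma'\}$.

Suppose $q_t$ is near $q^*$, $|y_{t,1}|<\kappa$, and $\kappa<\sigma_iy_{t,i}<4\kappa$ for $i\ge2$. Then $\sigma_t\in\{\sigma,\sigma'\}$, and $\sigma_{t+1}=-\sigma_t$ by (4.3). Equation (7.1) becomes

$$y_{t+2,1}=y_{t,1}-\tau\big(\sigma_{t,1}-h(q_t)\big)+O(\tau^2),\qquad y_{t+2,i}=y_{t,i}+O(\tau^2)\quad(i\ge2).\tag{7.2}$$

Since $|h|<1$, the first coordinate always steps toward zero. So, from an open family of starts well inside this region, the even iterates remain in it for $T_0/\tau^2$ steps. At even times,

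$$\nabla_MK_{\sigma_t}=p\nabla_MK_\sigma+(1-p)\nabla_MK_{\sigma'}+\tfrac12(\sigma_{t,1}-h)\nabla_M(K_\sigma-K_{\sigma'}).$$

By (7.2), $\sigma_{t,1}-h(q_t)=(y_{t,1}-y_{t+2,1})/\tau+O(\tau)$. By (2.2), the last term in the display therefore sums to $O(1/\tau)$. Applying (7.1) and (6.1), we arrive at the following result.

**Theorem 3.** *Let $q^*\in M$ be nonresonant. In each case below there is a smooth $\tilde f$ near $q^*$, vanishing on $M$ and with the same gradients along $M$ as $f$. For it, gradient descent from an open family of starts follows the stated vector field, with error $O(\tau)$, for $\tau^2t\le T_0$ and some $T_0>0$.*

*(a) The field is $-\frac14\nabla_MK_\sigma$, for any $\sigma$ admissible at $q^*$. A single $\tilde f$ serves for all $\sigma$, and each family includes starts with $q_0=q^*$.*

*(b) The field is $-\frac14\big(p\nabla_MK_\sigma+(1-p)\nabla_MK_{\sigma'}\big)$. Here $f$ is transverse, $d\ge2$, the admissible patterns $\sigma,\sigma'$ differ in one entry, and $p:M\to(0,1)$ is any smooth function.*

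By (a), no smaller convex set depending only on the gradients along $M$ can replace the right side of (1.1).

By (b), the motion need not be a gradient flow. Take $f_1=u_1$ and $f_2=z_1u_1+\sqrt{1-z_1^2}\,u_2$ on $\mathbb R^4$, near $u=0$, $z=(\frac12,0)$. With $\sigma=(1,1)$, $\sigma'=(-1,1)$ and $p=(1+z_2)/2$, the field is the shear $(-z_2/2,0)$.

## 8. L1 with perpendicular hypersurfaces

For $d=2$, Theorem 1(c) allows a bracket term only where $G_{12}=0$. We now show that it does appear there. Let

$$H_1=\begin{pmatrix}1&-8\\-8&1\end{pmatrix},\qquad H_2=\begin{pmatrix}4&2\\2&6\end{pmatrix},\qquad\varphi(\xi)=\tfrac12\big(\xi^TH_1\xi,\ \xi^TH_2\xi\big),$$

and write $H_\sigma=\sigma_1H_1+\sigma_2H_2$. Cutting off $\varphi$ close to the origin gives a diffeomorphism $F$ of $\mathbb R^2$ with $F(\xi)=\xi+\varphi(\xi)$ near $0$. With $\mathcal R_z$ the rotation through the angle $z$, define

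$$f(u,z)=F(\mathcal R_{-z}u),\qquad(u,z)\in\mathbb R^2\times\mathbb R.\tag{8.1}$$

The zero set $M$ is the $z$-axis, and on it $G=I$ and $K=4$. Screw motions about the axis preserve $f$. So the one-step estimates of Section 4 are uniform along $M$, and an orbit in the tube stays there forever.

Put $s=\mathcal R_{-z}u/\tau$, so that $y=s+\tau\varphi(s)$. One step with pattern $\sigma$ gives

$$z'=z-\tau^2(\sigma_1y_2-\sigma_2y_1)+O(\tau^3)\tag{8.2}$$

and $s'=\mathcal R_{z-z'}(s-\sigma-\tau H_\sigma s)$. Therefore

$$y'=y-\sigma+\tau\psi(y,\sigma)+O(\tau^2),\qquad\psi(y,\sigma)=\varphi(y-\sigma)-\varphi(y)-H_\sigma y .$$

We have $\psi(-y,-\sigma)=\psi(y,\sigma)$, and we will need these values:

| $y$ | $\sigma$ | $\psi(y,\sigma)$ |
|---|---|---|
| $(0,-1)$ | $(1,-1)$ | $(-10,-6)$ |
| $(0,-1)$ | $(-1,-1)$ | $(6,-8)$ |
| $(1,0)$ | $(1,-1)$ | $(3,11)$ |

Call two consecutive steps with patterns $\sigma,-\sigma$ a *bounce*. A bounce changes $z$ by $O(\tau^3)$ and $y$ by $-\tau H_\sigma\sigma+O(\tau^2)$. The vector $-H_\sigma\sigma$ equals $(-7,5)$ for $\sigma=(1,-1)$, and $(1,-1)$ for $\sigma=(-1,-1)$.

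Write $y=(0,-1)+\tau(a,b)$, and consider the region

$$W=\{-8\le a\le19,\quad b\ge13/2,\quad 3a+4b\le3/\tau\}.$$

In $W$ we have $y_2<0$, so $\sigma_2=-1$. After one step the first sign reverses. The new value of $y_2/\tau$ is $(1+O(\tau))b-6$ if $\sigma_1=1$, and $(1+O(\tau))b-8$ if $\sigma_1=-1$. There are three cases.

1. *$\sigma_1=1$.* Then $a\ge0$, and the second sign reverses because $b\ge13/2$. This bounce adds $(-7,5)+O(\tau)$ to $(a,b)$.

2. *$\sigma_1=-1$ and the second sign reverses.* Then $a\le0$ and $b\ge8-O(\tau)$. This bounce adds $(1,-1)+O(\tau)$ to $(a,b)$.

3. *$\sigma_1=-1$ and the second sign does not reverse.* Then $a\le0$ and $b\le8+O(\tau)$. Up to $O(\tau^2)$, the next four values of $y$ are
$$(1,0)+\tau(a+6,\,b-8),\qquad(0,1)+\tau(a+9,\,b+3),$$
$$(-1,0)+\tau(a+15,\,b-5),\qquad(0,-1)+\tau(a+18,\,b+6).$$
The four patterns used are $(-1,-1),(1,-1),(1,1),(-1,1)$. The first two hold by assumption, and the last two are forced by $a+9\ge1$ and $b-5\ge3/2$. Call these four steps a *loop*. By (8.2), a loop changes $z$ by $-4\tau^2+O(\tau^3)$.

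The quantity $3a+4b$ changes by $-1+O(\tau)$ in either kind of bounce. In a loop it changes by $78+O(\tau)$, and a loop begins only when it is $O(1)$. Together with the bounds on $a$ and $b$ in each case, this shows that the orbit always returns to $W$.

Now start with $|y_1|<1/10$ and $|y_2+1/2|<1/10$. As long as $|y_1|\le1/5$ and $|y_2+1/2|\le1/4$, the orbit bounces. Until $|a|\le8$, each bounce reduces $|y_1|$ by $7\tau$ or $\tau$ and changes $y_2$ by no more than that, up to $O(\tau^2)$. So after $O(1/\tau)$ steps we have $|a|\le8$ and $|y_2+1/2|\le1/5+O(\tau)$, and the orbit is in $W$.

Let $n_1$ and $n_2$ count the bounces and loops completed between then and time $t$. Since $0\le3a+4b\le3/\tau$ on $W$,

$$2n_1+4n_2=t+O(1/\tau),\qquad78n_2-n_1=O(1/\tau+\tau t).$$

Hence $n_2=t/160+O(1/\tau+\tau t)$. Adding up the changes in $z$ gives our last theorem.

**Theorem 4.** *For the functions (8.1), $M$ is a straight line, the two hypersurfaces meet perpendicularly, and $K$ is constant. If $\tau$ is small and $|f(w_0)/\tau-(0,-\frac12)|_\infty<\frac1{10}$, then gradient descent on $L_1$ satisfies*

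$$z_t=z_0-\frac{\tau^2t}{40}+O(\tau+\tau^3t)\qquad\text{for all }t\ge0.$$

*In particular $z_t\to-\infty$.*

This example satisfies Assumption 1 of [C18], and also Assumption 2 there, which asks for orthonormal coordinates on $M$. If the latter is strengthened to require that the whole tubular chart be an isometry, then the normals are constant, $\eta=0$, and Theorem 2(c) applies.

The drift depends on exact perpendicularity. If $f_2$ is replaced by $f_2+cf_1$ for any fixed $0<c<1$, Theorem 2(b) shows that every limit curve is constant.

## 9. Conclusion

Away from resonance, the normal motion of gradient descent on $L_1$ retraces almost all of its steps. What survives the cancellation is descent on the squared slope $K_\sigma$ of the face of the graph that the iterate currently occupies. At a resonance the normal motion can circle $M$, and the enclosed area drives it along a Lie bracket.

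For two transverse hypersurfaces this gives three regimes.

- If $|G_{12}|>\min(G_{11},G_{22})$, every run descends the Lipschitz modulus of $L_1$.
- If $0<|G_{12}|<\min(G_{11},G_{22})$, the velocity mixes two gradients, and every smooth mixing weight in $(0,1)$ occurs locally.
- If $G_{12}$ vanishes along $M$, the velocity is $-\frac18\nabla_MK$ plus a multiple of $P[g_1,g_2]$, and that multiple can be nonzero.

Two questions remain. When several pairs of patterns are admissible, Theorem 3 shows that the weights $p_\sigma$ depend on the start at scale $\tau$ and on second derivatives of $f$, and we have no general formula for them in those terms. We have also not described the motion at resonant points when the gradients are linearly dependent.
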